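# How Many Temperatures Does Integrated Tempering Sampling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated tempering sampling (ITS) is the infinite switching limit of simulated tempering. We determine how far it can be improved at large inverse temperature $\beta$ by choosing the temperatures and their weights. We consider overdamped ITS on a torus of fixed dimension and measure its cost by the worst-case asymptotic variance. Suppose that the global minima form a disconnected, nondegenerate manifold of codimension $n$. For $n\ge3$, the least cost over all ladders of $K$ temperatures and all weights is $\beta^{a_K}$ up to a logarithmic factor, where $a_K=q^{K-1}/(1-q^{K-1})$ and $q=1-2/n$. The number of temperatures necessary and sufficient for bounded cost is $2$ for $n=1$, $\log^*\beta+O(1)$ for $n=2$, and $\log\log\beta/\log(1/q)+O(1)$ for $n\ge3$. We show that $O(\log\log\beta)$ temperatures suffice for every real-analytic potential, while for some smooth potentials no ladder does. For $n\ge3$, fixed $K$ and the conventional weights, we also find the cost, up to logarithms, at finite switching rate and with inertia. With inertia the best exponent decays only like $n/(4K)$, even with optimal friction.

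## I. Introduction

At low temperature, a molecular dynamics trajectory stays in one energy basin for an exponentially long time. Simulated tempering [2] shortens this time by letting the temperature move along a ladder of auxiliary values. Integrated tempering sampling [3] instead runs a single trajectory on an effective potential that combines all of these temperatures.

You, Li, Lu and Ge [1] showed that the second method is the infinite switching limit of the first. Following the argument of Dupuis et al. for replica exchange [4], they also showed that the large deviation rate of the overdamped dynamics increases with the switching frequency; see also [5]. This settles the choice of frequency. It does not say how large the gain is, or whether the ladder used at finite frequency is still the right one in the limit. The six-temperature experiments in [1] use a geometric ladder weighted by inverse partition functions.

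Our main result is a lower bound on the asymptotic variance that holds for every ladder, every choice of weights and every switching rate, together with a ladder that attains it up to a logarithmic factor. It applies to overdamped dynamics in fixed dimension with several nondegenerate global minima. In codimension at least three, the best exponent of $\beta$ decays exponentially in the number $K$ of temperatures, whereas a geometric ladder gives an exponent of order $1/K$. Consequently, order $\log\log\beta$ temperatures are necessary and sufficient for bounded cost. Sufficiency extends to all analytic potentials. For fixed $K$ and the conventional weights, we then show that the exponential decay in $K$ is lost at bounded switching rate, and that with inertia it is lost at every friction.

Geometric ladders have been recommended on the basis of acceptance rates [6] and of the barriers in the infinite swapping potential [7]. Dupuis and Wu [8] optimize ladders on the exponential scale, which does not resolve the powers of $\beta$ studied here. Recent gap bounds for tempering include those of Son [9] and Rudzis [10]; the latter is optimized by a geometric ladder of logarithmic length. Zhou [11] gives necessary conditions on the ladder for Metropolis tempering on Gaussian mixtures. Chak et al. [12] minimize the asymptotic variance over unrestricted biasing potentials.

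Closest to our work are upper bounds on the relaxation time of replica exchange. The cost of a single temperature step, with its three cases according to dimension, appears in Menz et al. [13]. Dong and Tong [14] chain such steps for mixtures of log-concave densities, which is also the idea behind our Lemma 1. To our recollection, ladders built from powers of $(d-2)/d$ already occur in their bounds, and we claim no priority for that shape. To our knowledge, the matching lower bound, the thresholds for $K$, the analytic theorem and the result with inertia are new.

Section II defines the dynamics and the cost. The lower bound and the optimal ladder are given in Sec. III, and finite switching rates are treated in Sec. IV. Section V extends the analysis to analytic potentials and to inertia, and Sec. VI gives examples. The proofs are in the Appendices.

## II. Simulated tempering and its infinite switching limit

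Let $V$ be a smooth potential on the flat torus $\mathbb T^d$ of unit volume, with $\min V=0$. Write $\rho_b=e^{-bV}/Z_b$ for the Boltzmann density. A *ladder* is a sequence $\beta=\beta_1\ge\dots\ge\beta_K\ge0$, with weights $w_k>0$ that sum to one. Put

$$\pi_k=w_k\rho_{\beta_k},\qquad \varrho=\sum_k\pi_k,\qquad \omega_k=\pi_k/\varrho,\qquad U=-\log\varrho .$$

The weighting factors of [1] are $w_k/Z_{\beta_k}$, so the conventional choice is $w_k=1/K$.

Simulated tempering is the process

$$dx=-\beta_{k(t)}\nabla V\,dt+\sqrt2\,dW,$$

in which $k$ jumps to $l=k\pm1$ at rate $\nu\min(1,\pi_l/\pi_k)$. This is the force-rescaling form used in the experiments of [1], with time measured in units of $\beta$. Our $\nu$ is therefore $\beta$ times theirs. The process is reversible, with Dirichlet form

$$\mathcal E_\nu(g)=\sum_k\int|\nabla g_k|^2\pi_k+\nu\sum_{k<K}\int(g_k-g_{k+1})^2\min(\pi_k,\pi_{k+1}).$$

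The limit $\nu=\infty$ is ITS, $dx=-\nabla U\,dt+\sqrt2\,dW$. In this limit $g$ does not depend on $k$, and $\mathcal E_\infty(g)=\int|\nabla g|^2\varrho$.

As in [1], the average $\langle A\rangle_\beta$ is estimated by $\int_0^TA\omega_1\,dt\big/\int_0^T\omega_1\,dt$. The asymptotic variance $\sigma^2(A)$ of this estimator is that of the time average of

$$f=(A-\langle A\rangle_\beta)\rho_\beta/\varrho .$$

By reversibility, $\sigma^2(A)/2=\sup_g\mathrm{Cov}_\beta(A,\bar g)^2/\mathcal E_\nu(g)$, where $\bar g=\sum_k\omega_kg_k$. We define the *cost* by taking the worst smooth observable:

$$\tau_\nu:=\sup_A\frac{\sigma^2(A)}{2\,\mathrm{Var}_\beta A}=\sup_g\frac{\mathrm{Var}_\beta\,\bar g}{\mathcal E_\nu(g)}.\tag{1}$$

Let $t_\nu$ be the inverse spectral gap. Restricting the supremum to functions independent of $k$, and using Jensen's inequality with $\rho_\beta\le\varrho/w_1$, gives

$$\tau_\infty\le\tau_\nu\le t_\nu/w_1 .\tag{2}$$

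Throughout, $\beta$ is sufficiently large. The positive constants $c,C$ depend only on $V$ unless stated otherwise, and $\asymp$ means equality up to such constants.

## III. Lower bound and optimal ladder

We use the following assumption, which permits continuous symmetries.

**(M)** The set $\Gamma=\{V=0\}$ is a submanifold of codimension $n\ge1$ with at least two connected components, and $\nabla^2V$ is positive definite on its normal spaces.

Let $\tau^*(K,\beta)$ be the infimum of $\tau_\infty$ over all ladders with at most $K$ temperatures and all weights. Let $\log^*\beta$ be the number of times the logarithm must be applied to bring $\beta$ to at most $1$.

**Theorem 1.** *Assume (M) and $K\ge2$. Then $\tau^*(K,\beta)\ge c$, and the following hold.*

*(a) Let $n\ge3$, $q=1-2/n$ and $a_K=q^{K-1}/(1-q^{K-1})$. Uniformly in $K$,*

$$\frac{c\,\beta^{a_K}}{(1+a_K\log\beta)^C}\le\tau^*(K,\beta)\le C\beta^{a_K}.\tag{3}$$

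*The upper bound is attained by the ladder consisting of $\beta$ and those of the numbers*

$$\hat\beta_i=4^i\,\beta^{\,a_K(q^{-i}-1)},\qquad i=0,1,\dots,\tag{4}$$

*that are smaller than $\beta$. Half of the weight is placed on $\beta$, and the rest is proportional to $2^{-i}$. For this ladder, $\tau_\nu$ and $t_\nu$ are at most $C\beta^{a_K}$ for every $\nu\ge\beta$.*

*(b) Let $K=K(\beta)\ge2$. If $n=1$, then $\tau^*$ stays bounded as $\beta\to\infty$. Otherwise it stays bounded if and only if*

$$K\ge\log^*\beta-O(1)\quad(n=2),\qquad\quad K\ge\frac{\log\log\beta}{\log(1/q)}-O(1)\quad(n\ge3).$$

By (2), the lower bounds hold at every switching rate.

They also apply to replica exchange in which the $k$th replica follows $dx=-\beta_k\nabla V\,dt+\sqrt2\,dW$. The function $g(x_1)+\dots+g(x_K)$ is unchanged by swaps. Using it as a test function shows that the inverse gap is at least $\tau^*(K,\beta)/K$, whatever the swap rate.

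The shape of (4) has a simple explanation. Temperature $k$ fills a tube of radius $\beta_k^{-1/2}$ around $\Gamma$. The hotter trajectory occupies this tube for a fraction $(\beta_{k+1}/\beta_k)^{n/2}$ of its time. With infinite switching it only needs to *hit* the tube, which takes time $\beta_k^{-1}(\beta_k/\beta_{k+1})^{n/2}$. The factor $\beta_k^{-1}$ allows very long steps at the cold end, and equalizing the hitting times gives (4), apart from the factor $4^i$.

## IV. Finite switching rate

We next quantify the monotonicity in $\nu$ found in [1]. Define

$$X=\max_{k<K}\Big(\frac{\beta_k}{\beta_{k+1}}\Big)^{n/2},\qquad Y=\max_{k<K}\frac1{\beta_k}\Big(\frac{\beta_k}{\beta_{k+1}}\Big)^{n/2}.$$

We write $F\doteq G$ if $F/G$ and $G/F$ are both at most $C(\log\beta)^C$, where $C$ may now also depend on $K$.

**Theorem 2.** *Assume (M) with $n\ge3$. Fix $K\ge2$ and let $w_k=1/K$. Uniformly over ladders with $\beta_K=1$ and over $1\le\nu\le\infty$,*

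$$\tau_\nu\doteq Y+X/\nu .$$

The benefit of faster switching thus saturates at $\nu=X/Y\le\beta$. In the time units of [1], a rate of order one is always enough, up to logarithms. This is consistent with their observation that rate $1$ is already close to the limit.

At bounded $\nu$ the cost is governed by $X$, which is minimized by the geometric ladder. At $\nu=\infty$ it is governed by $Y$, so the full gain from infinite switching requires a different ladder.

## V. Generalizations

### A. Analytic potentials

The doubly logarithmic upper bound needs no nondegeneracy. The set of minima may be singular, and its components may have different dimensions.

**Theorem 3.** *Let $V$ be nonconstant and real-analytic on $\mathbb T^d$. For all large $\beta$ there is a weighted ladder with at most $C\log\log\beta$ temperatures for which $\tau_\infty\le C$.*

Theorem 1 shows that this order cannot be lowered. Analyticity cannot be replaced by smoothness either, as the following example shows.

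Let $d\ge3$, and let $V$ have exactly two global minima $x_1,x_2$, with the same radial profile around each. Make $V$ constant on disjoint annuli $\delta_j\le|x-x_1|\le R_j$, where $2\delta_j\le R_j\to0$ and $R_j^d\delta_j^{2-d}\to\infty$. A sum of smooth steps with rapidly decreasing heights has these properties.

For every ladder, $\varrho$ is constant on the $j$th annulus, and hence at most $CR_j^{-d}$ there. Let $g$ fall from $1$ to $0$ between the radii $\delta_j$ and $2\delta_j$. Then $\mathcal E_\infty(g)\le C\delta_j^{d-2}R_j^{-d}$, while $\mathrm{Var}_\beta\,g\to1/4$. Since $j$ is arbitrary, $\inf_K\tau^*(K,\beta)\to\infty$.

### B. Langevin dynamics

After rescaling time and momentum, the underdamped version of ITS in [1] reads

$$dx=p\,dt,\qquad dp=-\nabla U\,dt-\gamma p\,dt+\sqrt{2\gamma}\,dW .$$

Define its cost $\tau^{(\gamma)}$ by the first supremum in (1).

**Theorem 4.** *Assume (M) with $n\ge3$. Fix $K\ge2$ and let $w_k=1/K$. Uniformly over ladders with $\beta_K=1$ and over all $\gamma>0$,*

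$$\tau^{(\gamma)}\doteq\gamma Y+X/\gamma .$$

*Optimizing over both the friction and these ladders gives $\inf\tau^{(\gamma)}\doteq\beta^{e_K}$, where*

$$e_K\ge\frac n{4(K-1)},\qquad\lim_{K\to\infty}Ke_K=\frac n4 .$$

Comparing with Theorem 2, we see that $\tau^{(\gamma)}\doteq\gamma\,\tau_{\nu=\gamma^2}$ for $\gamma\ge1$. Although the switching is infinitely fast, inertia restores the bottleneck of a finite switching rate $\gamma^2$. The mechanism is Kramers' energy diffusion [15]: a trajectory that hits the cold tube must also lose energy there in order to stay. The two dynamics use different time units, so only the dependence of their exponents on $K$ should be compared.

## VI. Examples

### A. Exponents for a fixed number of temperatures

The table lists the exponent of $\beta$ in the overdamped cost, as given by Theorems 1 and 2. The numerical values are for $n=10$.

| Scheme | Exponent | $K=2$ | $K=6$ | $K=20$ |
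|---|---|---|---|---|
| $\nu=1$, geometric ladder, equal weights | $\frac n{2(K-1)}$ | 5 | 1 | 0.263 |
| ITS, geometric ladder, equal weights | $\frac{n-2}{2(K-1)}$ | 4 | 0.8 | 0.211 |
| ITS, best ladder and weights | $a_K$ | 4 | 0.487 | 0.015 |

### B. High dimensional harmonic example

The constants in Theorem 1 depend on the dimension. For $V=|x|^2/2$ on $\mathbb R^D$, with $D\ge3$ and all $\beta_k>0$, we can obtain bounds that are uniform in $D$. Let $T_c$ be the mean time that overdamped ITS needs for a round trip between the radii $\sqrt{D/\beta}$ and $\sqrt D$. For $L=\log\beta\ge2$, put

$$K^\sharp=\sqrt{DL}\quad(L\le D),\qquad\quad K^\sharp=D\log(eL/D)\quad(L>D).$$

**Proposition 5.** *With absolute constants, $T_c\ge cD$ for every weighted ladder, and $T_c\le CD$ for some weighted ladder with at most $CK^\sharp$ temperatures. Conversely, fix $\Lambda\ge1$ and let $D\ge D_0(\Lambda)$. Then $T_c\le\Lambda D$ forces $K\ge c_\Lambda K^\sharp$. For a geometric ladder from $\beta$ to $1$, it forces $K\ge c_\Lambda\sqrt D\,L$, whatever the weights.*

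When $\log\beta\le D$, the right number of temperatures for this model is thus $\sqrt{D\log\beta}$, compared with at least order $\sqrt D\log\beta$ for geometric spacing.

## VII. Conclusion

Under (M) with $n\ge3$, no choice of ladder, weights or switching rate brings the cost of overdamped tempering below $\beta^{a_K}$ by more than a logarithmic factor, and an explicit ladder attains this order. For fixed $K$ and conventional weights, a bounded switching rate or the presence of inertia reduces the decay of the exponent from exponential in $K$ to order $1/K$.

These results concern the force-rescaling dynamics in continuous time with known weights. The lower bounds in Theorems 1, 2 and 4 require at least two components of global minima, so they do not cover the tilted double well of [1]. We have not determined the optimal cost with inertia for unequal weights.

## Appendix A: Derivation of the lower bounds in Theorem 1

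Let $r(x)=\mathrm{dist}(x,\Gamma)$. Fix $R$ so small that $N=\{r\le R\}$ is a tubular neighborhood of $\Gamma$. It is a union of normal segments, indexed by $\xi$ in the unit normal bundle. We may assume that $dx\asymp r^{n-1}dr\,d\xi$ and $\partial_r^2V\ge c$ on $N$.

On the whole torus $V\asymp r^2$. With $b_k=\max(\beta_k,1)$, it follows that $Z_{\beta_k}\asymp b_k^{-n/2}$ and

$$\rho_{\beta_k}\le Cb_k^{n/2}e^{-cb_kr^2}\ \text{ everywhere},\qquad \rho_{\beta_k}\ge c\,b_k^{n/2}\ \text{ where }b_kr^2\le R^2.\tag{A1}$$

Fix a component $N_1$ of $N$, and call $N_1\cap\{r\le R\beta^{-1/2}/2\}$ its *core*. The core and the other components of $N$ both have $\rho_\beta$-mass at least $c$. Hence

$$\bar g\ge c\text{ on the core and }\bar g=0\text{ off }N_1\quad\Longrightarrow\quad\mathrm{Var}_\beta\,\bar g\ge c'.\tag{A2}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

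**A constraint at every scale.** Consider any weighted ladder, and assume that it has exactly $K$ temperatures by allowing repetitions. For $1\le B\le\beta$, take $g=\chi(r\sqrt B/R)\mathbf 1_{N_1}$. Then $|\nabla g|^2\le CB$, and $\nabla g$ is supported on a set of volume at most $CB^{-n/2}$ on which $r^2\asymp1/B$. By (1), (A1) and (A2),

$$\max_jh(b_j/B)\ge\frac1{\Theta B},\qquad h(s)=s^{n/2}e^{-cs},\qquad\Theta=C\tau_\infty .\tag{A3}$$

Taking $B=1$ gives $\tau_\infty\ge c$. After enlarging $C$, we may therefore assume that $t:=\log\Theta\ge1$.

Choose $M\ge1$ such that $h(s)<e^{-u}$ whenever $u\ge1$ and $s\ge Mu$. Then (A3) with $B=1$ gives

$$b_K\le Mt.\tag{A4}$$

**The case $n\ge3$.** Put $u_k=\log(\Theta b_k)\ge1$. For $k<K$, let $B=b_k/(Mu_k)$.

Suppose first that $B\ge1$. For $j\le k$ we have $h(b_j/B)<e^{-u_k}\le1/(\Theta B)$. The maximum in (A3) is therefore attained at some $j>k$, so that $(b_{k+1}/B)^{n/2}\ge1/(\Theta B)$. Equivalently, $\Theta b_{k+1}\ge(\Theta B)^q$. If $B<1$, this last inequality is trivial. In both cases,

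$$u_{k+1}\ge q\big(u_k-\log(Mu_k)\big).\tag{A5}$$

Since $\log(Mu)\le u/2+C$, it follows that $u_k\le Cu_{k+1}$. Hence $\log(Mu_{K-j})\le Cj+\log u_K$ for $j\ge1$. Iterating (A5) and using (A4), we obtain

$$q^{K-1}(\log\beta+t)\le u_K+\sum_{j=1}^{K-1}q^j\log(Mu_{K-j})\le t+C\log(et).$$

As $1-q^{K-1}\ge1-q$, this gives $a_K\log\beta\le t+C\log(et)$. So either $t\ge a_K\log\beta$, or $t\ge a_K\log\beta-C\log(e\,a_K\log\beta)$. This is the lower bound in (3).

Given both sides of (3), part (b) for $n\ge3$ follows because $a_K\asymp q^K$.

**The case $n=2$.** Let $k<K$ with $b_k\ge e$, and put $\delta=Rb_k^{-1/4}$. On $N_1$ take $g=\min\{1,\log(R/r)/\log(R/\delta)\}$, and let $g=0$ elsewhere. Then $\int|\nabla g|^2dx\le C/\log b_k$.

On $\{r\ge\delta\}$, (A1) gives $\rho_{\beta_j}\le Cb_je^{-c\sqrt{b_j}}\le C$ for $j\le k$, and $\rho_{\beta_j}\le Cb_{k+1}$ for $j>k$. Hence

$$\log b_k\le C\tau_\infty b_{k+1}.$$

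This inequality is trivial when $b_k<e$.

If $\tau_\infty$ is bounded, there is therefore a constant $C'\ge1$ with $b_k\le e^{C'b_{k+1}}$ and, by (A4), $b_K\le C'$. The numbers $v_k=2C'b_k$ satisfy $v_k\le e^{v_{k+1}}$. Thus $\log^*\beta\le K+O(1)$. ∎

## Appendix B: Derivation of the upper bounds in Theorem 1

Let $\beta_K=1$, $r_k=R\beta_k^{-1/2}$ and $\Omega_0=\{r\ge R/2\}$. Write $\|\cdot\|_k$ for the norm of $L^2(\rho_{\beta_k})$, and set

$$J_j^2=\int(g_j-g_{j+1})^2\min(\rho_{\beta_j},\rho_{\beta_{j+1}}),\qquad G_j=\beta_{j+1}^{-n/2}\int_{r_j/2}^{r_{j+1}}r^{1-n}\,dr .$$

Integration gives

$$G_j\le C\quad(n=1),\qquad G_j\le\frac{C\log(e\beta_j)}{\beta_{j+1}}\quad(n=2),\qquad G_j\le\frac{C\beta_j^{n/2-1}}{\beta_{j+1}^{n/2}}\quad(n\ge3).$$

**Lemma 1.** *For smooth $g_1,\dots,g_K$, any $z\in\mathbb R$ and any $k$, with $C$ independent of the ladder,*

$$\begin{aligned}\|g_k-z\|_k\le C\Big\{&\beta_k^{-1/2}\|\nabla g_k\|_k+\|g_K-z\|_{L^2(\Omega_0)}\\&+\sum_{j=k}^{K-1}\Big(G_j^{1/2}\|\mathbf 1_{r\ge r_j/2}\nabla g_{j+1}\|_{j+1}+(\beta_j/\beta_{j+1})^{n/4}J_j\Big)\Big\}.\end{aligned}$$

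*Proof.* Let $[g]_j(\xi)$ be the average of $g$ over $r\in[r_j/2,r_j]$ on the segment $\xi$, and let $|\cdot|_\xi$ denote the norm of $L^2(d\xi)$.

On each segment, the probability measure proportional to $r^{n-1}e^{-\beta_kV}dr$ has a potential with second derivative at least $c\beta_k$. By the Brascamp–Lieb inequality [16], its Poincaré constant is at most $C/\beta_k$. The uniform law on $[r_k/2,r_k]$ has bounded density with respect to this measure, so its mean may be replaced by $[g_k]_k$. Integrating over $\xi$ gives

$$\|\mathbf 1_N(g_k-z)\|_k\le C\beta_k^{-1/2}\|\nabla g_k\|_k+C\,\big|[g_k]_k-z\big|_\xi .$$

We now telescope:

$$[g_k]_k-z=\sum_{j=k}^{K-1}\Big([g_j-g_{j+1}]_j+[g_{j+1}]_j-[g_{j+1}]_{j+1}\Big)+[g_K-z]_K .$$

On $\{r\le r_j\}$, both $\rho_{\beta_j}$ and $\rho_{\beta_{j+1}}$ are at least $c\beta_{j+1}^{n/2}$. Jensen's inequality therefore gives

$$\big|[g_j-g_{j+1}]_j\big|_\xi^2\le Cr_j^{-n}\int_{r\le r_j}(g_j-g_{j+1})^2dx\le C(\beta_j/\beta_{j+1})^{n/2}J_j^2 .$$

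Next, $|[g_{j+1}]_j-[g_{j+1}]_{j+1}|\le\int_{r_j/2}^{r_{j+1}}|\partial_rg_{j+1}|\,dr$. By Cauchy–Schwarz and (A1),

$$\big|[g_{j+1}]_j-[g_{j+1}]_{j+1}\big|_\xi^2\le CG_j\|\mathbf 1_{r\ge r_j/2}\nabla g_{j+1}\|_{j+1}^2 .$$

The last term satisfies $|[g_K-z]_K|_\xi\le C\|g_K-z\|_{L^2(\Omega_0)}$.

Outside $N$ we have $V\ge c$. For $b\ge b'\ge1$, this gives $\rho_b/\rho_{b'}\le C(b/b')^{n/2}e^{-c(b-b')}\le C$ there. Telescoping at fixed $x$ then yields

$$\|\mathbf 1_{N^c}(g_k-z)\|_k\le C\sum_{j\ge k}J_j+C\|g_K-z\|_{L^2(\Omega_0)} .$$

Adding these estimates proves the lemma. ∎

Take $z=\int g_K\,dx$ and use the Poincaré inequality on the torus. Apply Cauchy–Schwarz to the terms of Lemma 1, multiply by $w_k$, and sum over $k$. The result is

$$t_\nu\le C\Big[\frac1{w_K}+\sum_{j<K}\frac{G_j}{w_{j+1}}+\frac1\nu\sum_{j<K}\frac{(\beta_j/\beta_{j+1})^{n/2}}{\min(w_j,w_{j+1})}\Big].\tag{B1}$$

The last sum is absent when $\nu=\infty$. In each construction below $w_1=1/2$, so that $\tau_\nu\le2t_\nu$ by (2).

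**The case $n\ge3$.** In (4) we have $\hat\beta_0=1$ and $\hat\beta_{K-1}\ge\beta$, so at most $K$ temperatures are used. Direct substitution gives

$$\hat\beta_i^{\,n/2-1}\,\hat\beta_{i-1}^{-n/2}=4^{n/2-i}\beta^{a_K}.$$

Consider the $i$th step from the hot end; shortening the last step to end at $\beta$ only improves the following bounds. This step has $G\le C4^{-i}\beta^{a_K}$, and the $n/2$-th power of its temperature ratio is at most $C4^{-i}\beta^{1+a_K}$. Both adjacent weights are at least $2^{-i}/4$. For $\nu\ge\beta$, the sums in (B1) are therefore at most $C\beta^{a_K}\sum_i2^{-i}$.

**The case $n=2$.** Use the same weights with $\hat\beta_0=1$, $\hat\beta_1=B$ and $\hat\beta_{i+1}=\exp(\hat\beta_i^{1/2})$, again stopping at $\beta$. For a large constant $B$ we have $\hat\beta_i\ge16^i$. The first step has $G\le C\log(eB)$, and step $i+1$ has $G\le C\hat\beta_i^{-1/2}\le C4^{-i}$. Hence $t_\infty\le C\log(eB)$.

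For $i\ge1$, the numbers $v_i=\hat\beta_i^{1/2}/4$ satisfy $v_{i+1}\ge e^{v_i}$. Given $m\ge0$, choose $B$ with $\log^*v_1\ge m+3$. Then $\hat\beta_{K-1}\ge\beta$ whenever $K\ge\max(2,\log^*\beta-m)$.

**The case $n=1$.** The ladder $(\beta,1)$ with equal weights gives $t_\infty\le C$. This completes the proof of Theorem 1. ∎

## Appendix C: Derivation of Theorem 3

We use two standard consequences of resolution of singularities; see [17], Theorem 2.3 and Chapter 4. The first is written in the form obtained after using compactness and splitting charts into orthants.

1. There are $v_0>0$ and finitely many smooth maps $\phi:[0,1]^d\to\mathbb T^d$, each injective off a null set, whose images cover $\{V\le v_0\}$ up to a null set. For each map, $V\circ\phi\asymp y^\alpha$ and $|\det\phi'|\asymp y^\eta$, with multi-indices $\alpha,\eta\in\mathbb N_0^d$.
2. There are $\lambda>0$ and $m\ge1$ such that $Z_b\asymp(1+b)^{-\lambda}\log^{m-1}(e+b)$ for $b\ge0$.

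Choose $\epsilon\in(0,1)$ with $\epsilon\lambda|\alpha|_1\le1$ for every chart, and let $\Lambda>1$ be a large constant. The ladder consists of two groups:

- the values $\beta$ and $\beta/\Lambda$, each with weight $1/4$;
- those of $\hat\beta_0=1$ and $\hat\beta_i=2^{(1+\epsilon)^{i-1}}$, $i\ge1$, that are smaller than $\beta$, with weights proportional to $(i+1)^{-2}$.

It has $O(\log\log\beta)$ elements.

Let $z=\int g\,dx$. We must show that $\int(g-z)^2\rho_\beta\le C\mathcal E_\infty(g)$. Since $\varrho\ge c$, we have $\int(g-z)^2dx\le C\mathcal E_\infty(g)$. This handles the set $\{V>v_0\}$, on which $\rho_\beta\le C$. It remains to treat a single chart, which we do by chaining dyadic boxes.

Put $G=g\circ\phi$ and $d\mu=y^\eta dy$, and regard $V$, $\rho_b$ and $\varrho$ as functions of $y$. By a change of variables, $\int|\nabla G|^2\varrho\,d\mu\le C\mathcal E_\infty(g)$. For $\ell\in\mathbb N_0^d$, define

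$$Q_\ell=\prod_i[2^{-\ell_i-1},2^{-\ell_i}],\qquad\hat Q_\ell=\prod_i[0,2^{-\ell_i}],\qquad s=\alpha\cdot\ell .$$

Let $G_\ell$ be the Lebesgue average of $G$ over $Q_\ell$. On $Q_\ell$ we have $V\asymp2^{-s}$, and $y^\eta$ varies by a bounded factor.

**Within a box.** For $\Lambda$ large enough, $\sup_{Q_\ell}\rho_\beta\le C\inf_{Q_\ell}\rho_{\beta/\Lambda}$. The Poincaré inequality on each box then gives

$$\sum_\ell\int_{Q_\ell}(G-G_\ell)^2\rho_\beta\,d\mu\le C\mathcal E_\infty(g).\tag{C1}$$

**Between boxes.** For $\ell\ne0$, obtain its parent $\ell'$ by lowering one largest coordinate by one. The boxes $Q_\ell$ and $Q_{\ell'}$ differ only in that direction. The one-dimensional Poincaré inequality gives

$$(G_\ell-G_{\ell'})^2\le\frac{C\,4^{-|\ell|_\infty}}{\mu(Q_\ell)}\int_{Q_\ell\cup Q_{\ell'}}|\nabla G|^2d\mu .\tag{C2}$$

Rescaling $\hat Q_\ell$ to the unit cube and using fact 2, we find

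$$\int_{\hat Q_\ell}\rho_\beta\,d\mu\le C\mu(Q_\ell)\frac{Z_{c\beta2^{-s}}}{Z_\beta}\le C\mu(Q_\ell)\min\{2^{\lambda s},Z_\beta^{-1}\}.$$

We compare this with $\varrho$ on $Q_\ell\cup Q_{\ell'}$. If $2^s\ge\beta$, then $\varrho\ge c/Z_\beta$ there. Otherwise, the largest $\hat\beta_i\le2^s$ belongs to the ladder and satisfies $\hat\beta_i\ge2^{(1-\epsilon)s}$ and $i\le C(1+s)$. In that case $\varrho\ge c(1+s)^{-C}2^{(1-\epsilon)\lambda s}$. Since $\epsilon\lambda s\le|\ell|_\infty$, both cases give

$$\int_{\hat Q_\ell}\rho_\beta\,d\mu\le C|\ell|_1^{C}\,2^{|\ell|_\infty}\,\mu(Q_\ell)\inf_{Q_\ell\cup Q_{\ell'}}\varrho .\tag{C3}$$

**Summation.** Follow the parents from any box down to $Q_0$. Each step lowers $|\ell|_1$ by one, so we may apply Cauchy–Schwarz along the path with weights $|\ell|_1^2$. Every box whose path passes through $\ell$ lies in $\hat Q_\ell$. Therefore

$$\begin{aligned}\sum_\ell(G_\ell-G_0)^2\int_{Q_\ell}\rho_\beta\,d\mu&\le C\sum_{\ell\ne0}|\ell|_1^2(G_\ell-G_{\ell'})^2\int_{\hat Q_\ell}\rho_\beta\,d\mu\\&\le C\sum_{\ell\ne0}|\ell|_1^C\,2^{-|\ell|_\infty}\int_{Q_\ell\cup Q_{\ell'}}|\nabla G|^2\varrho\,d\mu\le C\mathcal E_\infty(g).\end{aligned}$$

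Here we used (C2), (C3), and the fact that each box occurs in at most $d+1$ terms. Finally, $(G_0-z)^2\le C\int(g-z)^2dx\le C\mathcal E_\infty(g)$. Together with (C1), this proves the theorem. ∎

## Appendix D: Derivation of Theorems 2 and 4

In this appendix the constants may depend on $K$, and $L=\log\beta$. Note that $1\le Y\le X\le\beta^{n/2}$.

Choose $k$ attaining the maximum in $X$, so that $\beta_k/\beta_{k+1}\ge\beta^{1/(K-1)}$. Put $v=2nL/\beta_k$, which tends to zero. By (A1) and the estimate for $Z_b$,

$$\rho_{\beta_j}\le C\beta^{-n}\text{ on }\{V\ge v\}\ \ (j\le k),\qquad\rho_{\beta_j}\le C\beta_{k+1}^{n/2}\ \ (j>k),\qquad\beta_{k+1}^{n/2}\,|\{V\le v\}|\le\frac{CL^{n/2}}X.\tag{D1}$$

### 1. Finite switching rate

The upper bound in Theorem 2 follows from (B1) and (2).

For the lower bound, exponentiating (A5) gives $\Theta\ge\beta_j^{n/2-1}\beta_{j+1}^{-n/2}(Mu_j)^{1-n/2}$ for every $j<K$. Either $\Theta\ge\beta^n\ge Y$, or $u_j\le CL$ for all $j$. In both cases,

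$$\tau_\infty\ge cY/L^C.\tag{D2}$$

Now take $g_j=\chi(r/R)\mathbf 1_{N_1}$ for $j\le k$, and $g_j=0$ for $j>k$. On the core, $\bar g\ge\omega_1\ge c$, so (A2) applies. By (D1), the gradient part of $\mathcal E_\nu(g)$ is at most $C\beta^{-n}$, and the jump part is at most $C\nu(L^{n/2}/X+\beta^{-n})$. For $\nu\ge1$, this gives $\tau_\nu\ge cX/(\nu L^{n/2})$. Together with (D2) and (2), this proves Theorem 2. ∎

### 2. Lower bounds with inertia

Let $H=U+|p|^2/2$ and $\mathcal A=p\cdot\nabla_x-\nabla U\cdot\nabla_p$. The generator is $\mathcal L=\mathcal A+\gamma(\Delta_p-p\cdot\nabla_p)$. Inner products and norms are taken under the invariant law, which is proportional to $e^{-H}$.

For smooth $f$ of mean zero, the equation $-\mathcal L\varphi=f$ has a smooth solution whose derivatives grow at most polynomially in $p$, and $\sigma^2=2\langle f,\varphi\rangle$ [18]. For smooth $g$ of polynomial growth, integration by parts gives

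$$\langle f,g\rangle=\langle\varphi,\mathcal Ag\rangle+\gamma\langle\nabla_p\varphi,\nabla_pg\rangle,\qquad\sigma^2/2=\gamma\|\nabla_p\varphi\|^2.\tag{D3}$$

First take $g=g(x)$ and $A=g$. Then $\mathrm{Var}_\beta\,g=\langle\varphi,p\cdot\nabla g\rangle=\langle\nabla_p\varphi,\nabla g\rangle$. Cauchy–Schwarz and (D2) yield

$$\tau^{(\gamma)}\ge\gamma\tau_\infty\ge c\gamma Y/L^C .$$

Next, note that $U$ is a strictly increasing function of $V$. Let $E$ be its value at $V=v$, and take $g=\chi(H-E+1)\mathbf 1_{N_1}$. This function vanishes unless $V<v$. It is therefore smooth, and $\mathcal Ag=0$. Let $\bar g(x)$ be its average over $p$, and take $A=\bar g$. Then (D3) gives

$$\tau^{(\gamma)}\ge\frac{\mathrm{Var}_\beta\,\bar g}{\gamma\|\nabla_pg\|^2}.$$

By (D1) and $\beta_K=1$, we have $c\le e^{-E}\le C\beta_{k+1}^{n/2}$. On the core, $E-U\ge\frac n2\log(\beta/\beta_{k+1})-C\to\infty$. Hence $\bar g\ge1/2$ there, and (A2) applies.

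On the support of $\nabla_pg$ we have $e^{-H}\le Ce^{-E}$, $V<v$, and $|p|^2\le2(E-\min U)\le CL$. By (D1), $\|\nabla_pg\|^2\le CL^{1+(d+n)/2}/X$. Thus $\tau^{(\gamma)}\ge cX/(\gamma L^C)$.

### 3. Upper bound with inertia

We use a divergence equation and Bochner's identity, in the manner of [19], but with a position-dependent weight. Put

$$m=\frac1{V+1/\beta},\qquad\zeta=\frac1{\gamma+m/\gamma}.$$

We have $m\le\beta$ everywhere, $m\le C\beta_j$ on $\{r\ge r_j/2\}$, and $m\le C$ on $\Omega_0$. The set $\Omega_0$ is a connected smooth domain because $n\ge2$, so it satisfies a Poincaré inequality.

Apply Lemma 1 at the first level, with all $g_j=g$ and with $z$ the mean of $g$ over $\Omega_0$. This gives

$$\mathrm{Var}_\beta\,g\le C\Big[\gamma+\frac1\gamma+\sum_jG_j\Big(\gamma+\frac{\beta_j}\gamma\Big)\Big]\int\zeta|\nabla g|^2\varrho\le C\Big(\gamma Y+\frac X\gamma\Big)\int\zeta|\nabla g|^2\varrho .\tag{D4}$$

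Let $\psi$ solve $-\nabla\cdot(\varrho\zeta\nabla\psi)=f\varrho$, and put $u=\zeta\nabla\psi$. Since $\int\zeta|\nabla\psi|^2\varrho=\mathrm{Cov}_\beta(A,\psi)$, (D4) implies

$$\int\zeta^{-1}|u|^2\varrho\le C(\gamma Y+X/\gamma)\,\mathrm{Var}_\beta A .\tag{D5}$$

Let $S$ and $S'$ be the symmetric and antisymmetric parts of $\nabla u$. For $g=p\cdot u$, we have $\langle f,g\rangle=0$ and $\mathcal Ag=\sum_{ij}(p_ip_j-\delta_{ij})S_{ij}-f$. Gaussian integration by parts in (D3) then gives $\sigma^2/2=\langle\nabla_p\varphi,\gamma u+Sp\rangle$. By Cauchy–Schwarz,

$$\sigma^2/2\le\gamma\|u\|^2+\gamma^{-1}\|S\|^2.\tag{D6}$$

Bochner's identity for the weighted divergence reads

$$\|f\|^2=\|S\|^2-\|S'\|^2+\int\nabla^2U(u,u)\,\varrho .$$

Since $V\ge0$ is smooth, $|\nabla V|^2\le CV$. Hence $|S'|^2\le|\nabla\log\zeta|^2|u|^2\le m^2|\nabla V|^2|u|^2\le Cm|u|^2$.

To bound the Hessian, put $\beta'=\sum_j\omega_j\beta_j$ and $\beta''=\sum_j\omega_j\beta_j^2$. Then

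$$\nabla^2U=\beta'\,\nabla^2V-(\beta''-\beta'^2)\,\nabla V\otimes\nabla V\ge-C\big(\sqrt{\beta''}+\beta''V\big)I .$$

If $\beta_j>2nLm$, then $\beta_jV\ge2nL-1$, and so $\omega_j\beta_j^2\le C\beta^{n/2+2}e^{-\beta_jV}\le C$. As $m\ge c$, it follows that $\beta''\le CL^2m^2$ and $\nabla^2U\ge-CL^2m\,I$. Consequently

$$\|S\|^2\le\|f\|^2+CL^2\int m|u|^2\varrho .$$

Finally, $\|f\|^2\le K\,\mathrm{Var}_\beta A$. Combining these bounds with (D5) and (D6) gives $\tau^{(\gamma)}\le CL^2(\gamma Y+X/\gamma)$.

### 4. Optimization

The best friction gives the cost $\sqrt{XY}$, up to logarithms. Since $X\ge\beta^{n/(2(K-1))}$ and $Y\ge1$, we obtain $e_K\ge n/(4(K-1))$.

For the converse, let $K$ be large, $j=\lfloor\sqrt K\rfloor$ and $s=n/(2(K-1-j))<1$. Go from $1$ to $\beta^s$ through the values $\beta^{s\,a_{j+1}(q^{-i}-1)}$, $0\le i\le j$, and continue geometrically up to $\beta$.

The first $j$ steps contribute $\beta^{s\,a_{j+1}}$ to $Y$ and at most $\beta^{s(1+a_{j+1})}$ to $X$. The remaining steps contribute at most $1$ to $Y$ and at most $\beta^s$ to $X$. Hence $e_K\le s(\tfrac12+a_{j+1})=(1+o(1))\,n/(4K)$. ∎

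## Appendix E: Derivation of Proposition 5

Under ITS, $|x|$ is a one-dimensional diffusion with noise $\sqrt2\,dW$. Its mean round-trip time between two radii is the integral of the reciprocal of its stationary density. In the variable $u=\log(D/|x|^2)$, this reads

$$T_c=\frac D4\int_0^L\frac{e^{-u}}{F(u)}\,du,\qquad F(u)=\sum_kw_k\,P(u-\log\beta_k).$$

Here $P$ is the density of $-\log(\chi_D^2/D)$. By Stirling's formula,

$$P(z)\asymp\sqrt D\,e^{-D\psi(z)/2},\qquad\psi(z)=e^{-z}+z-1 .$$

For $\Delta\ge0$ we have $c\min(\Delta^2,\Delta)\le\psi(\Delta)\le\min(\Delta^2,\Delta)$. Chernoff's bound gives $\int_{|z|\ge\Delta}P\le2e^{-D\psi(\Delta)/2}$.

Since $\int F\le1$, Cauchy–Schwarz gives $T_c\ge D(1-e^{-L/2})^2\ge cD$.

Below, $S$ ranges over $1,2,4,\dots$, and $\kappa_S=\min(\sqrt{DS},D)$. The sums of $\kappa_S$ over $S<L$ and over $2S\le L$ are both of order $K^\sharp$.

**Upper bound.** Divide each block $[S,2S]$ with $S<L$ into $\lceil\kappa_S\rceil$ equal parts. Do the same for $[0,1]$, using $S=1$. Place a value of $\log\beta_k$ at every left endpoint below $L$, with weight $1/(6S\lceil\kappa_S\rceil)$, and give the remaining weight to $\beta$.

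The spacing $\Delta$ in a block satisfies $D\psi(\Delta)\le S$. Hence $F\ge cS^{-3/2}e^{-S/2}$ on the part of that block below $L$. Therefore $T_c\le CD\sum_SS^{5/2}e^{-S/2}\le CD$.

**Lower bound.** Suppose that $[S,2S)\subset[0,L]$ contains $m$ of the values $\log\beta_k$, and put $\Delta=S/(4(m+1))$. The points of this interval at distance at least $\Delta$ from these values and from both endpoints form a set of measure at least $S/2$. The $F$-mass of this set is at most $2e^{-D\psi(\Delta)/2}$. By Cauchy–Schwarz,

$$T_c\ge\frac D{32}\,S^2e^{-2S}e^{D\psi(\Delta)/2}.$$

If $T_c\le\Lambda D$, it follows that $D\psi(\Delta)\le C_\Lambda S$, and hence $m+1\ge c_\Lambda\kappa_S$. For $D\ge D_0(\Lambda)$, the term $1$ can be absorbed. Summing over $S$ gives $K\ge c_\Lambda K^\sharp$.

For a geometric ladder, the block $S=1$ forces a spacing of at most $C_\Lambda D^{-1/2}$ in $\log\beta_k$. Thus $K\ge c_\Lambda\sqrt D\,L$. ∎
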